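\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Phase Transitions of Undersampled Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how close two subspaces can be while the points sampled from them can still be clustered. In the semi-random model with $N$ points, sampling rate $\rho\in(0,1)$ and $\kappa=1-\mathrm{aff}^2$, the minimax threshold for beating a random guess is $\kappa^2N=s_c(\rho)$, where $s_c$ is given by a one-dimensional variational formula. For $\rho\le0.95$ it equals $2(2-\rho)^2$ and is attained in polynomial time by least-squares self-representation with ridge parameter $1-\rho$. For $\rho\ge0.98$ it is strictly smaller, and it vanishes as $\rho\to1$. Exact recovery has the minimax threshold $\kappa^2N=16(1-\rho)\log N$. The proofs show that the volumes spanned by candidate clusters form a planted mixed $p$-spin model, and that random subspaces are the hardest ones of a given affinity.
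\end{abstract}

\section{Introduction}

\subsection{Motivation}

Subspace Clustering (SC) asks for the partition of a data set according to the unknown subspaces that contain its points. Since \citet{SC12}, its difficulty has been described by two numbers: the affinity $\mathrm{aff}\in[0,1]$ between the subspaces, and the sampling rate $\rho$, which is the number of points in a subspace divided by its dimension $d$. Most guarantees need a small affinity and $\rho>1$.

\citet{LG19} found that neither requirement is essential. For two subspaces, their thresholded spectral method has a vanishing error rate at any fixed $\rho>0$, provided that $\kappa=1-\mathrm{aff}^2\gtrsim(\log N/d)^{1/4}$. When $\rho<1$ the points do not span their subspaces, so clustering succeeds although the subspaces cannot be recovered. Their condition is sufficient for one algorithm, and it leaves the following question open.
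\begin{itemize}
\item At a given sampling rate $\rho<1$, exactly how large can the affinity be before every method fails, and which method works up to that point?
\end{itemize}

We answer this question in their model. Theorem~\ref{thm:it} locates the transition for every $\rho\in(0,1)$, at the scale $\kappa\asymp N^{-1/2}$, and computes the mutual information and the minimum mean squared error for the hardest instance. Theorem~\ref{thm:alg} gives a polynomial-time algorithm that reaches the transition whenever $\rho\le0.95$. Theorem~\ref{thm:exact} gives the threshold for exact recovery and attains it in polynomial time for every $\rho<1$.

\subsection{Related Works and Challenges}

\subsubsection{Analysis of Subspace Clustering Algorithms}
The guarantees of \citet{SC12} and \citet{HB15} require $\mathrm{aff}=o(1)$. \citet{WLSB22} start the $K$-subspaces iteration from the method of \citet{LG19} and prove exact recovery when $\mathrm{aff}\le1/2$ and $\rho\gtrsim1$. Closest to our scale are \citet{KC23}, who describe the isolated eigenvalues and eigenvectors of a quadratic inner-product kernel for Gaussian mixtures with nearly equal covariances. These works study particular algorithms and do not give a limit for all algorithms. \citet{PLKZ22} obtain such limits under the name of subspace clustering, but for a different model, in which the clusters have different sparse means.

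Both objectives used below have precedents. The ridge representation is the Least Squares Regression (LSR) of \citet{Lu12}, and log-determinants of clusters appear in the coding criterion of \citet{Ma07}. To our knowledge, neither was known to be optimal for SC.

\subsubsection{Analysis of Phase Transitions in Planted Models}
Sharp thresholds are well understood for a rank-one matrix or tensor in Gaussian noise. We use the interpolations of \citet{KXZ16} and \citet{EK18}, and the analysis of semidefinite programs by \citet{MS16}. See \citet{ZR26} for recent Gaussian comparison theorems for posteriors.

Two obstacles separate these models from SC. First, the inner products of $N\asymp d$ points are dependent, and the dependence carries information. It produces the factors $2-\rho$ and $1-\rho$ in the thresholds, as well as interactions of every even order in the posterior. We handle it by the comparison method of \citet{NPV14}, with an error estimate in the spirit of \citet{Ch09} that is uniform over exponentially many partitions. Second, the affinity does not determine a pair of subspaces, and a general pair has no simple likelihood. We show that the posterior designed for random subspaces performs at least as well on every other pair of the same affinity.

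\section{Preliminaries and Problem Formulation}\label{sec:model}

Let $N=2m$ and $\cB=\{\sigma\in\{\pm1\}^N:\sum_i\sigma_i=0\}$. In the \emph{semi-random model}, $S_+,S_-\subset\mathbb R^n$ are fixed unknown subspaces of known dimension $d$, the ground truth $\sigma^*$ is uniform on $\cB$, and given $\sigma^*$ the points $x_i$ are independent and uniform on the unit sphere of $S_{\sigma^*_i}$. With $\lambda_1,\dots,\lambda_d$ the cosines of the principal angles,
\[
\kappa=1-\mathrm{aff}^2=\frac1d\sum_kw_k,\qquad w_k=1-\lambda_k^2 .
\]
Throughout, $N\to\infty$ and $m/d\to\rho\in(0,1)$, while $n$ is arbitrary. The overlap of two labelings is $q(\sigma,\tau)=\langle\sigma,\tau\rangle/N$, and the error rate of $\hat\sigma\in\{\pm1\}^N$ is $\gamma=(1-|q(\hat\sigma,\sigma^*)|)/2$. \emph{Weak recovery} means $\limsup\ex\gamma<1/2$, and \emph{exact recovery} means $\pr(\gamma=0)\to1$.

In the \emph{fully random model of codimension $r$}, the subspaces are independent and uniform in $\mathbb R^{d+r}$. If $P_\pm$ are the projections onto $S_\pm$, then
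\begin{equation}\label{eq:T}
\kappa d=r-T,\qquad T=\tr\big((\Id-P_+)(\Id-P_-)\big)\ge0,\qquad \ex T=\frac{r^2}{d+r}.
\end{equation}
So $\kappa d/r\to1$ in probability when $r=o(d)$, and a lower bound in this model is a minimax lower bound in the semi-random model.

Our efficient method is Algorithm~\ref{alg:lsr}. The LSR coefficient matrix with ridge parameter $z$ is $\Id-zR$, so $K$ consists of its squared off-diagonal entries, up to scale. It is enough to solve Step~3 to constant additive accuracy.

\begin{algorithm}[t]
\caption{Ridge self-representation with semidefinite clustering}\label{alg:lsr}
\begin{algorithmic}[1]
\REQUIRE Normalized points $x_1,\dots,x_N$, dimension $d$.
\STATE Multiply each $x_i$ by an independent copy of $\sqrt{\chi^2_d/d}$. Let $G$ be the Gram matrix.
\STATE Set $z=1-m/d$, $R=(G+z\Id)^{-1}$, $K_{ij}=R_{ij}^2$ for $i\ne j$, and $K_{ii}=0$.
\STATE Find $\hat Y$ maximizing $\langle\bar K,Y\rangle$ over $\cY=\{Y\succeq0:Y_{ii}=1\text{ for all }i\}$.
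\STATE Output the signs of a sample from $\mathcal N(0,\hat Y)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Notations.}
For an $N\times N$ matrix $B$, put $\bar B=(\Id-\one\one^\top/N)B(\Id-\one\one^\top/N)$, $\SDP(B)=\max_{Y\in\cY}\langle B,Y\rangle$, and $\|B\|_{\infty\to1}=\max_{u,v\in\{\pm1\}^N}u^\top Bv$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $I\subset[N]$, $B_I$ is the principal submatrix and $\Pi_I$ is the projection onto $\mathrm{span}\{x_i:i\in I\}$. The data matrix is $X$, and the true clusters are $\cC_\pm$. Constants $c,C>0$ may depend on fixed parameters such as $\rho$, but not on $N$. Finally,
\[
\alpha=\frac{\rho}{2-\rho},\qquad\beta=\frac\rho{1-\rho},\qquad\zeta=\frac{\beta^2}{4(1+\beta)},\qquad\text{so that}\quad\frac\zeta{1+\zeta}=\alpha^2 .
\]

\section{Error Rate and Phase Transitions of Subspace Clustering}

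For $s>0$, $h\ge0$ and a standard Gaussian $Z$, define
\begin{align*}
\xi(q)&=-\frac{s}{4\rho^2}\log(1-\alpha^2q^2),\qquad\psi(h)=\ex\log\cosh(h+\sqrt hZ)-\frac h2,\\
\cF_s(q)&=\psi(\xi'(q))+\frac12\big(\xi(q)-q\xi'(q)\big),\qquad q\in[0,1].
\end{align*}
Let $q_-\le q_+$ be the smallest and largest maximizers of $\cF_s$, and let
\[
s_c(\rho)=\sup\{s:\max\cF_s=0\}.
\]
Proposition~\ref{prop:sc} shows that $q_+=0$ for $s<s_c$, that $q_->0$ for $s>s_c$, and that $q_-=q_+$ for all but countably many $s$.

Our first estimator favors partitions whose clusters span small volumes. For $\sigma\in\cB$ and $I=\{i:\sigma_i=1\}$, define
\begin{equation}\label{eq:nu}
V(\sigma)=\log\det G_I+\log\det G_{I^c},\qquad\nu(\sigma)\propto e^{-rV(\sigma)/2}.
\end{equation}
The probability measure $\nu$ on $\cB$ is unchanged when the points are rescaled.

\begin{theorem}\label{thm:it}
Fix $\rho\in(0,1)$ and $s>0$, and let $r=\lceil d\sqrt{s/N}\rceil$.
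\begin{enumerate}
\item[(a)] For every sequence of pairs of subspaces with $\kappa^2N\to s$, a sample from $\nu$ has error rate $\gamma\le(1-q_-)/2+o_{\pr}(1)$.
\item[(b)] In the fully random model of codimension $r$, every estimator has $\ex\gamma\ge(1-\sqrt{q_+})/2-o(1)$. The mutual information between $\sigma^*$ and $X$ is $N(\xi(1)/2-\max\cF_s)+o(N)$. If $q_-=q_+$, then
\[
N^{-2}\,\ex\big\|\sigma^*\sigma^{*\top}-\ex[\sigma^*\sigma^{*\top}\mid X]\big\|_F^2\to1-q_+^2 .
\]
\end{enumerate}
In particular, weak recovery for all pairs with $\kappa^2N\to s$ is possible if $s>s_c(\rho)$ and impossible if $s<s_c(\rho)$.
\end{theorem}

We do not claim that $\nu$ can be sampled efficiently. The next result concerns a polynomial-time method, which needs no knowledge of $\kappa$.

\begin{theorem}\label{thm:alg}
Consider any sequence of pairs of subspaces, and put
\[
\tilde\kappa=\frac1d\sum_k\frac{1-\lambda_k^2}{1-\alpha^2\lambda_k^2}\ \ge\ \kappa .
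\]
If $\liminf\tilde\kappa^2N>2(2-\rho)^2$, then Algorithm~\ref{alg:lsr} achieves weak recovery. If $\kappa^2N\to\infty$, then $\ex\gamma\to0$.
\end{theorem}

By Proposition~\ref{prop:sc}, this is minimax optimal for $\rho\le0.95$. For comparison, consider the squared inner products $G_{ij}^2$. Half the gap between their two means is $\kappa/(2d)$ and their variance is about $2/d^2$, which gives the signal-to-noise ratio $\kappa^2N/8$. Self-representation raises this ratio to $\tilde\kappa^2N/(2(2-\rho)^2)$.

For exact recovery we add a leave-one-out refinement, in the manner of \citet{GMZZ17}. For each $i$, replace $x_i$ by $0$, run Steps 2 and 3, and sort the indices $j\ne i$ by the entries of a top eigenvector of the solution. The first $m-1$ and the last $m-1$ indices form two sets. Name them $I^i_+$ and $I^i_-$ so as to agree best with the two sets obtained for $i=1$. Give $i$ the label of the set whose span is nearer to $x_i$.

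\begin{theorem}\label{thm:exact}
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] For every sequence of pairs with $\liminf\kappa^2N/\log N>16(1-\rho)$, the refined algorithm achieves exact recovery.
\item[(b)] In the fully random model with $(r/d)^2N/\log N\to a\in(0,16(1-\rho))$, every estimator has $\pr(\gamma=0)\to0$.
\end{enumerate}
\end{theorem}

\section{Evaluation of the Threshold}

\begin{proposition}\label{prop:sc}
We have $q_+=0$ for $s<s_c$, $q_->0$ for $s>s_c$, and $q_-=q_+$ for all but countably many $s$. Moreover,
\begin{equation}\label{eq:sc}
0<s_c(\rho)\le\min\Big\{2(2-\rho)^2,\ \frac{8\rho^2\log2}{-\log(1-\alpha^2)}\Big\}.
\end{equation}
For $\rho\le0.95$, $s_c(\rho)=2(2-\rho)^2$. For $\rho\ge0.98$, $s_c(\rho)<2(2-\rho)^2$. As $\rho\to1$, $s_c(\rho)\to0$.
\end{proposition}

\begin{proof}
Gaussian integration by parts and a shift of the mean give
\[
\phi(h):=2\psi'(h)=1-e^{-h/2}\,\ex\,\mathrm{sech}(\sqrt hZ).
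\]
Thus $\phi$ is strictly increasing and $\phi(h)=h+O(h^2)$. Since $\cosh u\le e^{u^2/2}$,
\[
\phi(h)\le\phi_1(h):=1-\frac{e^{-h/2}}{\sqrt{1+h}}\le\frac h{1+h/2}.
\]
Also $\cF_s'(q)=\frac12\xi''(q)\big(\phi(\xi'(q))-q\big)$ and $\phi<1$, so every maximizer satisfies $q=\phi(\xi'(q))$.

For $q>0$, the map $s\mapsto\cF_s(q)$ is strictly convex and vanishes at $s=0$. Hence $\cF_s(q)/s$ is strictly increasing, which gives the first two claims. At a maximizer, $\partial_s\cF_s(q)=\xi(q)/(2s)$. Distinct maximizers therefore give distinct subgradients of the convex function $s\mapsto\max\cF_s$, which gives the third claim.

For small $s$ we have $\xi'(q)\le q$, so $\cF_s'\le0$ and $s_c>0$. If $\xi''(0)=s/(2(2-\rho)^2)>1$, then $\cF_s'(q)>0$ for small $q>0$. Finally, $\log\cosh u\ge u-\log2$ gives $\cF_s(1)\ge\xi(1)/2-\log2$. This proves \eqref{eq:sc}. The ratio of the second bound to the first is $4\alpha^2\log2/(-\log(1-\alpha^2))$. It decreases to $0$ as $\rho\uparrow1$ and is below $0.998$ at $\rho=0.98$.

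Now let $\rho\le0.95$ and $s=2(2-\rho)^2$. Then $\alpha^2\le0.82$, so $\xi'(q)\le q/(1-0.82q^2)$ and $\xi(1)/2<0.523$. Suppose that $q>0$ is a maximizer, and put $h=\xi'(q)$. Then
\[
h\le\mathcal T(h):=\frac{\phi_1(h)}{1-0.82\,\phi_1(h)^2}.
\]
The function $\mathcal T$ is increasing, and direct evaluation gives
\[
\mathcal T(2.5)<2.06,\quad\mathcal T(2.06)<1.66,\quad\mathcal T(1.66)<1.31,\quad\mathcal T(1.31)<1.03,\quad\mathcal T(1.03)<0.81 .
\]
So $h\le2.5$ would force $h<0.81$. But in that range $\mathcal T(h)\le h(1+h/2)/(1+h-0.57h^2)<h$. Hence $h>2.5$, and by convexity of $\xi$,
\[
\cF_s(q)=\frac{\xi(q)+h(1-q)}2-\frac12\int_0^h(1-\phi)\le\frac{\xi(1)}2-\sqrt e\int_1^{\sqrt{3.5}}e^{-u^2/2}\,du<0.523-0.528 .
\]
This contradicts $\cF_s(0)=0$. Therefore $\max\cF_s=0$.
\end{proof}

\section{Proof of Main Results}

We condition on $\sigma^*$ unless a posterior is involved, and we rescale the points as in Step~1. Then $x_i=U_{\sigma^*_i}a_i$, where $U_\pm$ are orthonormal bases of $S_\pm$ and $A=[a_1,\dots,a_N]$ has independent $\mathcal N(0,1/d)$ entries. Put $\eta_k=(1-\lambda_k)/2\le1/2$, $H=\diag(\eta_k)$ and $D=\diag(\sigma^*)$. Our estimators depend only on inner products, so we may take
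\[
U_\pm=\begin{bmatrix}(\Id-H)^{1/2}\\ \pm H^{1/2}\end{bmatrix}.
\]
With $b_k^\top$ the rows of $A$, this gives
\begin{equation}\label{eq:G}
G=A^\top(\Id-H)A+DA^\top HAD=\sum_k\big[(1-\eta_k)b_kb_k^\top+\eta_kDb_kb_k^\top D\big].
\end{equation}
We compare $G$ with the Wishart matrix $W=A^\top A$, which carries no information about the labels. Since $4\eta_k(1-\eta_k)=w_k$,
\begin{equation}\label{eq:GW}
\|H\|_F^2\le\tr H\le\kappa d,\quad G\succeq W/2,\quad\|G\|\le2\|A\|^2,\quad\|G-W\|_F\le2\|A\|^2\sqrt{\kappa d}.
\end{equation}
By Lemma~\ref{lem:std}(b) and a union bound, there is $\epsilon_0>0$ such that the event
\[
\mathcal E=\big\{\|A\|\le3,\ \text{ and }\ \epsilon_0\Id\preceq G_I\preceq18\,\Id\text{ whenever }|I|\le m\big\}
\]
has probability at least $1-e^{-cN}$.

\subsection{Proof of Theorem~\ref{thm:it}}

The proof has four ingredients.
\begin{itemize}
\item The measure $\nu$ is the posterior of the fully random model (Lemma~\ref{lem:post}).
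\item Exponentially many smooth functions of $G$ can be replaced by a Gaussian process (Lemma~\ref{lem:comp}).
\item The mean and covariance of $V$ are explicit (Lemma~\ref{lem:V}).
\item The resulting Gaussian model can be solved (Lemma~\ref{lem:gauss}).
\end{itemize}

\begin{lemma}\label{lem:post}
In the fully random model of codimension $r$, the posterior of $\sigma^*$ is $\nu$.
\end{lemma}

\begin{proof}
This is a form of the Blaschke--Petkantschin formula. Reveal the unit vectors of one cluster in turn. Given the first $j\ge1$ of them, the subspace is uniform among those containing their span $L$. The next point is therefore $\sqrt{1-B}\,u+\sqrt B\,u'$, where $u,u'$ are uniform unit vectors in $L,L^\perp$, $B\sim\mathrm{Beta}(\frac{d-j}2,\frac j2)$, and the three are independent. A uniform unit vector in $\mathbb R^{d+r}$ has the same description with $d+r$ in place of $d$. The ratio of the two densities is a constant times $B^{-r/2}$. The product of the squared distances $B$ is the Gram determinant, and the two clusters are independent.
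\end{proof}

Call a $C^1$ function $f$ on positive semidefinite $N\times N$ matrices \emph{$L$-regular} if
\[
\|\nabla f(G)\|\le L,\qquad\|\nabla f(G)-\nabla f(G')\|_F\le L\|G-G'\|_F .
\]
The first condition implies $|f(G)-f(G')|\le L\|G-G'\|_*$. We say \emph{regular} when $L$ does not depend on $N$.

\begin{lemma}\label{lem:comp}
Fix $L$. Let $(f_\sigma)$ be a family of at most $e^{LN}$ functions, all $L$-regular, and put $F_\sigma=\sqrt N(f_\sigma(G)-\ex f_\sigma(G))$.
\begin{enumerate}
\item[(a)] $\ex F_\sigma^2\le CN$ and $\ex\max_\sigma|F_\sigma|\le CN$.
\item[(b)] Suppose that $\kappa\to0$. Let $(Z_\sigma)$ be a centered Gaussian vector with $\ex Z_\sigma Z_\tau=N\Cov(f_\sigma(W),f_\tau(W))+o(N)$ uniformly. For any real numbers $\mu_\sigma$, let $\Psi(y)$ be $\log\sum_\sigma e^{y_\sigma+\mu_\sigma}$ or $\max_\sigma(y_\sigma+\mu_\sigma)$. Then $\ex|\Psi(F)-\ex\Psi(Z)|=o(N)$.
\end{enumerate}
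\end{lemma}

\begin{proof}
By \eqref{eq:G}, the gradient of $f_\sigma(G)$ with respect to $A$ is
\[
J_\sigma(A)=2(\Id-H)A\,\nabla f_\sigma(G)+2HAD\,\nabla f_\sigma(G)D .
\]
On the convex set $\Omega=\{\|A\|\le3\}$, the map $J_\sigma$ is bounded by $C\sqrt N$ and is $C$-Lipschitz, both in Frobenius norm. Let $\pi$ be the Euclidean projection onto $\Omega$. Replacing $A$ by $\pi A$ changes every $f_\sigma(G)$ by at most $CN\|A\|^2\one_{A\notin\Omega}$, which is exponentially small in $L^2$. We make this replacement in the definition of $F_\sigma$. Then $F_\sigma$ and $\Psi(F)$ are $CN$-Lipschitz functions of $A$, whose entries have variance $1/d$. Gaussian concentration gives (a), and also $\Var\Psi(F)\le CN$.

By \eqref{eq:GW}, $\|J_\sigma(A)-2A\nabla f_\sigma(W)\|_F\le C(1+\|A\|)^3\sqrt{\kappa d}$. The Poincar\'e inequality yields $\Var(f_\sigma(G)-f_\sigma(W))\le C\kappa$. Hence
\begin{equation}\label{eq:cov}
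\max_{\sigma,\tau}|\ex F_\sigma F_\tau-\ex Z_\sigma Z_\tau|=o(N).
\end{equation}

Let $A_t=tA+\sqrt{1-t^2}A'$ with $A'$ an independent copy of $A$, and define
\[
\Gamma_{\sigma\tau}=\frac1d\int_0^1\langle\nabla F_\sigma(A_t),\nabla F_\tau(A)\rangle\,dt .
\]
By Lemma~\ref{lem:std}(a), $\ex[F_\sigma u(F)]=\sum_\tau\ex[\Gamma_{\sigma\tau}\partial_\tau u(F)]$ for smooth Lipschitz $u$. In particular $\ex\Gamma_{\sigma\tau}=\ex F_\sigma F_\tau$.

Fix $t$. The integrand divided by $N$ is bounded by $CN$. Outside a single event of probability $2e^{-cN}$, it equals $\langle J_\sigma(\pi A_t),J_\tau(\pi A)\rangle$ for all $\sigma,\tau$. This last function is $C\sqrt N$-Lipschitz in $(A,A')$, so its fluctuations are subgaussian with a constant parameter. There are at most $e^{2LN}$ pairs, and therefore
\begin{equation}\label{eq:Gamma}
\ex\max_{\sigma,\tau}|\Gamma_{\sigma\tau}-\ex\Gamma_{\sigma\tau}|\le C\sqrt N .
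\end{equation}

Take $Z$ independent of $(A,A')$, and consider the first choice of $\Psi$. Integration by parts gives
\[
\frac d{dt}\ex\Psi(\sqrt tF+\sqrt{1-t}Z)=\frac12\sum_{\sigma,\tau}\ex\big[(\Gamma_{\sigma\tau}-\ex Z_\sigma Z_\tau)\,\partial_\sigma\partial_\tau\Psi\big].
\]
Since $\sum_{\sigma,\tau}|\partial_\sigma\partial_\tau\Psi|\le2$, this is $o(N)$ by \eqref{eq:cov} and \eqref{eq:Gamma}. For the maximum, multiply $f_\sigma,Z_\sigma,\mu_\sigma$ by a constant $b$, note that $b^{-1}\log\sum e^{by_\sigma}$ is within $LN/b$ of $\max y_\sigma$, and let $b\to\infty$ after $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:V}
Let $V_W$ denote $V$ with $W$ in place of $G$, and let $\kappa\to0$. Uniformly in $\sigma,\tau\in\cB$,
\begin{align}
\Cov(V_W(\sigma),V_W(\tau))&=-8\log(1-\rho/2)-4\log\big(1-\alpha^2q(\sigma,\tau)^2\big)+o(1),\label{eq:Vcov}\\
\ex V(\sigma)-\ex V_W(\sigma)&=2\sum_k\log\big(1+\zeta w_k(1-q(\sigma,\sigma^*)^2)\big)+o(\kappa d).\label{eq:Vmean}
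\end{align}
\end{lemma}

\begin{proof}
Let $|I|=|I'|=m$ and $l=|I\cap I'|$. Condition on the columns in $I\cap I'$. The ratios $\det W_I/\det W_{I\cap I'}$ and $\det W_{I'}/\det W_{I\cap I'}$ are then independent, and their laws do not depend on these columns. Hence
\[
\Cov(\log\det W_I,\log\det W_{I'})=\sum_{j=0}^{l-1}\Var\log\chi^2_{d-j}=-2\log(1-l/d)+o(1).
\]
Two of the four intersections defined by $\sigma,\tau$ have size $m(1+q(\sigma,\tau))/2$, and two have size $m(1-q(\sigma,\tau))/2$. Summing gives \eqref{eq:Vcov}.

For \eqref{eq:Vmean}, let $I$ be either cluster of $\sigma$ and restrict all vectors and matrices to $I$. Then $\tr D=\pm mq$ with $q=q(\sigma,\sigma^*)$. Pass from $W_I$ to $G_I$ by changing the terms of \eqref{eq:G} one at a time. At step $k$, let $B^{-1}$ be the sum of the other $d-1$ terms, so that $B$ is independent of $b=b_k$. Put
\[
u_1=b^\top Bb,\qquad u_2=b^\top DBDb,\qquad u_3=b^\top BDb .
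\]
By the matrix determinant lemma, this step changes the log-determinant by
\[
\log(1+\eta_k\Theta),\qquad\Theta=\frac{u_2-u_1+(1-\eta_k)(u_1u_2-u_3^2)}{1+u_1}\ge-1 .
\]

All estimates below are uniform in $k$ and $I$. Since $B^{-1}\succeq\frac12\sum_{j\ne k}b_jb_j^\top$, Lemma~\ref{lem:std}(b) bounds every fixed moment of $\|B\|$. As in \eqref{eq:GW}, $\|B^{-1}-W_I\|_F\le C\|A\|^2(1+\sqrt{\kappa d})$. Thus $\|B-W_I^{-1}\|_F=o(\sqrt N)$ in every $L^p$. Each diagonal entry of $W_I^{-1}$ has the law of $d/\chi^2_{d-m+1}$ and tends to $1/(1-\rho)$. Concentration of the quadratic forms in $b$ now gives
\[
(u_1,u_2,u_3)=(\beta,\beta,\pm\beta q)+o(1)\quad\text{in every }L^p .
\]
So $\Theta=4\zeta(1-\eta_k)(1-q^2)+o(1)$ in $L^1$. The map $\Theta\mapsto\log(1+\eta_k\Theta)$ is $2\eta_k$-Lipschitz on $[-1,\infty)$. The expected change is therefore $\log(1+\zeta w_k(1-q^2))+o(\eta_k)$. Sum over $k$ and over both clusters.
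\end{proof}

The function $\xi$ has a power series with nonnegative coefficients. Hence there is a centered Gaussian process $(Z_\sigma)_{\sigma\in\cB}$ with covariance $N\xi(q(\sigma,\tau))$. For a process $y$ on $\cB$ and a closed set $Q\subset[0,1]$, write
\[
\Lambda_Q(y)=\frac1N\log\frac1{|\cB|}\sum_{\sigma:\,|q(\sigma,\sigma^*)|\in Q}\exp\Big(y_\sigma+N\xi(q(\sigma,\sigma^*))-\frac N2\xi(1)\Big).
\]
The next lemma is the argument of \citet{KXZ16} and \citet{EK18}, written for our $\xi$ and for balanced labels.

\begin{lemma}\label{lem:gauss}
$\ex\Lambda_Q(Z)\le\max_Q\cF_s+o(1)$, and $\ex\Lambda_{[0,1]}(Z)\ge\max\cF_s$.
\end{lemma}

\begin{proof}
Fix $q\in[0,1]$, and put $h=\xi'(q)$ and $\vartheta(u)=\xi(u)-hu$. By convexity, $\vartheta\ge\vartheta(q)$ on $[-1,1]$. With an independent $y\sim\mathcal N(0,\Id)$ and $q_1=q(\sigma,\sigma^*)$, let
\[
\mathcal H_t(\sigma)=\sqrt tZ_\sigma+tN\big(\xi(q_1)-\tfrac12\xi(1)\big)+\sqrt{(1-t)h}\,\langle y,\sigma\rangle+(1-t)hN\big(q_1-\tfrac12\big).
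\]
For $\Sigma\subset\cB$, let $\Phi(t)=N^{-1}\ex\log\big(|\cB|^{-1}\sum_\Sigma e^{\mathcal H_t}\big)$. Gaussian integration by parts gives
\[
\Phi'(t)=\ex\,\vartheta(q(\sigma^1,\sigma^*))-\tfrac12\ex\,\vartheta(q(\sigma^1,\sigma^2)),
\]
where $\sigma^1,\sigma^2$ are drawn independently from $\Sigma$ with weights $e^{\mathcal H_t}$. At $t=0$, averaging over the whole cube $\{\pm1\}^N$ would give the value $\psi(h)$ exactly.

First let $\Sigma$ be the slice $\{q_1=q\}$. Then $\Phi'\le\vartheta(q)/2$ and $\Phi(0)\le\psi(h)+O(\log N/N)$, so $\Phi(1)\le\cF_s(q)+o(1)$. Since $Z_{-\sigma}=Z_\sigma$, the slices at $q$ and $-q$ contribute equally to $\Lambda_Q(Z)$. There are at most $N+1$ slices, and the logarithm of each contribution is subgaussian with parameter $C\sqrt N$. The upper bound follows.

Next let $\Sigma=\cB$, with $\sigma^*$ uniform. Write $Z_\sigma=\langle y',e_\sigma\rangle$, where $y'$ is standard Gaussian and the $e_\sigma$ are deterministic. The weights $e^{\mathcal H_t}$ form the posterior given $\sqrt t\,e_{\sigma^*}+y'$ and $\sqrt{(1-t)h}\,\sigma^*+y$. So $(\sigma^1,\sigma^*)$ and $(\sigma^1,\sigma^2)$ have the same law, and $\Phi'\ge\vartheta(q)/2$. Moreover, $N(\Phi(0)-\psi(h))$ is the relative entropy between the laws of $\sqrt h\,\sigma^*+y$ under the uniform priors on $\cB$ and on the cube, and is therefore nonnegative. Hence $\Phi(1)\ge\cF_s(q)$.
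\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:it}]
Take a sequence of pairs with $\kappa^2N\to s$. Both $r^2/N$ and $r\kappa d/N$ tend to $s/(4\rho^2)$. Choose a smooth compactly supported $\ell$ that equals $\log$ on $[\epsilon_0,18]$, and put
\[
f_\sigma(G)=-\frac r{2\sqrt N}\big(\tr\ell(G_I)+\tr\ell(G_{I^c})\big).
\]
These functions are regular, because the Lipschitz function $\ell'$ is also Lipschitz on symmetric matrices in Frobenius norm. On $\mathcal E$, $\sqrt Nf_\sigma(G)=-rV(\sigma)/2$ for all $\sigma$. Both sides have polynomially bounded fourth moments, so their means and covariances agree up to $o(1)$. The same holds for $W$.

By \eqref{eq:Vcov}, $N\Cov(f_\sigma(W),f_\tau(W))=N(c_0+\xi(q(\sigma,\tau)))+o(N)$ for a constant $c_0>0$. This constant corresponds to adding one centered Gaussian to every $Z_\sigma$, which does not change $\ex\Lambda_Q(Z)$. Lemmas~\ref{lem:comp} and \ref{lem:gauss} give
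\begin{equation}\label{eq:free}
\Lambda_Q(F)\le\max_Q\cF_s+o_\pr(1),\qquad\Lambda_{[0,1]}(F)=\max\cF_s+o_\pr(1).
\end{equation}
Let $\nu_0(\sigma)\propto\exp(F_\sigma+N\xi(q))$, where $q=|q(\sigma,\sigma^*)|$. If the closed set $Q$ contains no maximizer of $\cF_s$, then \eqref{eq:free} shows that, with probability tending to one,
\begin{equation}\label{eq:nu0}
\nu_0(q\in Q)\le e^{-cN}.
\end{equation}

We now account for the principal angles. Use \eqref{eq:Vmean} and the identity $1+\zeta(1-q^2)=(1+\zeta)(1-\alpha^2q^2)$. On $\mathcal E$, uniformly in $\sigma$,
\begin{equation}\label{eq:dec}
-\frac r2V(\sigma)=\text{const}+F_\sigma+N\xi(q)+N\omega(q)+o(N),
\end{equation}
where
\[
\omega(q)=\frac rN\sum_k\Big[w_k\log\big(1+\zeta(1-q^2)\big)-\log\big(1+\zeta w_k(1-q^2)\big)\Big].
\]
The derivative of the $k$th summand is
\begin{equation}\label{eq:omega}
2\zeta w_kq\Big[\frac1{1+\zeta w_k(1-q^2)}-\frac1{1+\zeta(1-q^2)}\Big]\in\big[0,\ 2\zeta^2w_k(1-w_k)\big].
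\end{equation}
So $\omega$ is nondecreasing on $[0,1]$, whatever the angles are. For $Q=[0,q_--\epsilon]$, it follows that
\[
\frac{\nu(q\in Q)}{\nu(q\notin Q)}\le e^{o(N)}\frac{\nu_0(q\in Q)}{\nu_0(q\notin Q)}\to0
\]
in probability. This proves (a).

In the fully random model, at most $r$ of the $w_k$ are nonzero. By \eqref{eq:T}, $\sum_kw_k(1-w_k)\le r-\kappa d=T$ and $\ex T=O(1)$. Condition on subspaces with $T\le N^{1/4}$. Then \eqref{eq:omega} and $\omega(1)=0$ give $\omega=o(1)$ uniformly, so \eqref{eq:nu0} holds for $\nu$ as well.

Let $\hat M=\ex[\sigma^*\sigma^{*\top}\mid X]$ and let $\sigma$ be a sample from $\nu$. By Lemma~\ref{lem:post},
\[
N^{-2}\ex\|\hat M\|_F^2=\ex\,q(\sigma,\sigma^*)^2\in[q_-^2-o(1),\ q_+^2+o(1)].
\]
This gives the mean squared error. For any estimator, the Cauchy--Schwarz inequality gives $\ex\,q(\hat\sigma,\sigma^*)^2=N^{-2}\ex\langle\hat\sigma\hat\sigma^\top,\hat M\rangle\le q_++o(1)$, and the bound on $\ex\gamma$ follows.

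The mutual information is $\ex\log(|\cB|\nu(\sigma^*))$. By \eqref{eq:free}, \eqref{eq:dec} and $F_{\sigma^*}=O_\pr(\sqrt N)$,
\[
N^{-1}\log(|\cB|\nu(\sigma^*))\to\xi(1)/2-\max\cF_s\quad\text{in probability}.
\]
The left side is at most $\log2$, and $\pr(|\cB|\nu(\sigma^*)\le e^{-t})\le e^{-t}$ because $\nu$ is the posterior. So it is uniformly integrable, and its mean converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Reflecting the last $d$ coordinates exchanges $S_+$ and $S_-$. Hence $\ex K_{ij}$ takes one value $p$ within clusters and one value $p-2\delta$ across them. Since $\|R\|\le1/z$, we have $p=O(1/N)$. With $E=K-\ex K$,
\begin{equation}\label{eq:K}
\bar K=\delta\,\sigma^*\sigma^{*\top}-p\,\bar\Id+\bar E .
\end{equation}
We first compute the signal $\delta$ and the covariance of the noise. Write $K^W$ for the matrix $K$ built from $W$, and put $v=\ex K^W_{12}$.

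\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] For every pair of subspaces, $\delta\ge c\kappa/N-C/N^2$.
\item[(b)] $Nv$ has a positive limit. Uniformly over symmetric $B,B'$ with zero row sums and entries in $[-4,4]$,
\[
\Cov(\langle K^W,B\rangle,\langle K^W,B'\rangle)=4v^2\langle B,B'\rangle+o(1).
\]
\item[(c)] If $\kappa\asymp N^{-1/2}$, then $\delta=(1+o(1))\,v\tilde\kappa/(2-\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $O(\cdot)$ for a random variable is meant in every $L^p$. Number the points so that $1,2\in\cC_+$ and $3,4\in\cC_-$, and write $P_i=P_{\sigma_i^*}$. Let $X_0$ contain the other $N-4$ points, and put
\[
R_0=(X_0^\top X_0+z\Id)^{-1},\qquad M=(\Id+X_0X_0^\top/z)^{-1}=\Id-X_0R_0X_0^\top .
\]
The traces $\tr(P_\pm M)$ have a common mean $t_0d$. Their gradients $-2z^{-1}MP_\pm MX_0$ have Frobenius norm at most $C\sqrt N$, so $\tr(P_\pm M)=t_0d+O(1)$.

Put $g_N=1/(z+t_0)$ and $\Xi_{ij}=x_i^\top Mx_j-t_0\one_{i=j}$ for $i,j\le4$. Then $\Xi=O(N^{-1/2})$. By the Schur complement formula, the leading $4\times4$ block of $R$ is
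\begin{equation}\label{eq:schur}
(g_N^{-1}\Id+\Xi)^{-1}=g_N\Id-g_N^2\Xi+g_N^3\Xi^2+O(N^{-3/2}).
\end{equation}
For distinct $i,j,k$, Wick's formula gives
\begin{align*}
\ex[\Xi_{ij}\Xi_{jk}\Xi_{ki}\mid M]&=d^{-3}\tr(P_iMP_jMP_kM),\\
\ex[\Xi_{ij}^2\Xi_{ii}\mid M]&=d^{-3}\big[2\tr(P_iMP_jMP_iM)+\tr(P_iMP_jM)(\tr(P_iM)-t_0d)\big].
\end{align*}
Both are $O(N^{-2})$. Squaring the entries of \eqref{eq:schur}, we get $\ex K_{ij}=g_N^4d^{-2}\ex\tr(P_iMP_jM)+O(N^{-2})$. With $\Delta=P_+-P_-$, it follows that
\begin{equation}\label{eq:delta}
\delta=\tfrac14\ex(K_{12}+K_{34}-2K_{13})=\frac{g_N^4}{4d^2}\,\ex\tr(\Delta M\Delta M)+O(N^{-2}).
\end{equation}
Since $\tr(\Delta M\Delta M)\ge\lambda_{\min}(M)^2\|\Delta\|_F^2$ and $\|\Delta\|_F^2=2\kappa d$, part (a) follows.

By the Marchenko--Pastur law, $N^{-1}\ex\tr(W+z\Id)^{-1}$ converges to the positive solution $g(z)$ of $1/g=z+1/(1+2\rho g)$, and $N^{-1}\ex\tr(W+z\Id)^{-2}\to-g'(z)$. At $z=1-\rho$,
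\[
g=\frac1{2(1-\rho)},\qquad2\rho g=\beta,\qquad-g'=\frac{2g^2}{2-\rho}.
\]
If $\kappa\to0$, then \eqref{eq:GW} and \eqref{eq:schur} show that $g_N\to g$ and $R_{ii}\to g$ in $L^p$. In particular, $Nv\to-g'-g^2=\alpha g^2$.

For (b), take $H=0$. Then $K^W_{ij}=g_N^4\Xi_{ij}^2+O(N^{-3/2})$. Given $M,x_1,x_4$, the variable $\Xi_{12}$ is independent of $(\Xi_{13},\Xi_{43})$. All three are conditionally centered Gaussian, with variance $d^{-2}\ex\tr(P_+MP_+M)+O(N^{-3/2})$ by concentration. So the covariance of two off-diagonal entries of $K^W$ that share $2$, $1$ or $0$ indices is $c_2=(2+o(1))v^2$, $c_1=o(v^2)$ or $c_0=o(v^2)$, respectively. Because the row sums vanish, the covariance in (b) equals
\[
2(c_2-2c_1+c_0)\sum_{i\ne j}B_{ij}B'_{ij}+4(c_1-c_0)\sum_iB_{ii}B'_{ii}+c_0\tr B\,\tr B' .
\]
This proves (b).

For (c), write $k'=k+d$. The only nonzero entries of $\Delta$ are $\Delta_{kk'}=\Delta_{k'k}=\sqrt{w_k}$, so
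\begin{equation}\label{eq:DMDM}
\tr(\Delta M\Delta M)=2\sum_{k,l}\sqrt{w_kw_l}\,(M_{kl}M_{k'l'}+M_{kl'}M_{k'l}).
\end{equation}
Restrict $b_k$ and $D$ to the last $N-4$ coordinates. For $k\ne l$, each of the two products in the parentheses is $\sqrt{w_kw_l}/4$ times a product of two forms $b_k^\top D^iR_0D^jb_l$ with $i,j\in\{0,1\}$. These forms have mean zero, because $R_0$ is unchanged by $b_k\mapsto-b_k$. Their variance is $O(1/d)$ by the Poincar\'e inequality. The terms with $k\ne l$ therefore contribute $O(\kappa^2d)$ to the mean of \eqref{eq:DMDM}.

The block of $M$ on $\{k,k'\}$ is $(\Id+B^\top R_kB)^{-1}$. Here $B=[\sqrt{1-\eta_k}\,b_k,\ \sqrt{\eta_k}\,Db_k]$, and $R_k$ is $R_0$ with the $k$th term of \eqref{eq:G} removed. After padding with zeros, $R_k$ differs from $R$ by a matrix of bounded rank and norm. Thus $\tr R_k/d\to\beta$ and $\tr(R_kD)/d\to0$. Since $b_k$ is independent of $R_k$, we get $B^\top R_kB=\beta\diag(1-\eta_k,\eta_k)+o_\pr(1)$, uniformly in $k$. Finally,
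\[
(1+\beta(1-\eta_k))(1+\beta\eta_k)=(2-\rho)^2g^2(1-\alpha^2\lambda_k^2).
\]
So the mean of \eqref{eq:DMDM} is $(2+o(1))\tilde\kappa d/((2-\rho)g)^2$. Substituting in \eqref{eq:delta} and using $Nv\to\alpha g^2$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $Y\succeq0$ have diagonal entries at most $1$. Then $\bar Y\succeq0$ has diagonal entries at most $4$, so entrywise multiplication by $\bar Y$ has norm at most $4$ for both $\|\cdot\|$ and $\|\cdot\|_F$. The function $G\mapsto\langle\bar K,Y\rangle$ has gradient $-2R\,(\bar Y\circ(R-\diag R))\,R$, and is therefore regular.

For symmetric $B$, we have $\|B\|_{\infty\to1}\le2\max_{u\in\{0,\pm1\}^N}|u^\top Bu|$. Lemma~\ref{lem:comp}(a) thus gives
\begin{equation}\label{eq:cut}
\ex\|\bar E\|_{\infty\to1}\le C\sqrt N .
\end{equation}
As in \citet{GV16}, we compare with the feasible point $\sigma^*\sigma^{*\top}$ and use Grothendieck's inequality. By \eqref{eq:K}, every $Y\in\cY$ with $\langle\bar K,Y\rangle\ge\SDP(\bar K)-C$ satisfies
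\begin{equation}\label{eq:GV}
1-\frac{\sigma^{*\top}Y\sigma^*}{N^2}\le\frac{4\|\bar E\|_{\infty\to1}+C'}{\delta N^2}.
\end{equation}
If $\kappa^2N\to\infty$, the right side has mean $O(1/(\kappa\sqrt N))\to0$ by Lemma~\ref{lem:K}(a). The rounding in Step~4 is that of \citet{GW95}, and it satisfies
\begin{equation}\label{eq:round}
\ex[\hat\sigma\hat\sigma^\top\mid\hat Y]=\tfrac2\pi\arcsin\hat Y\succeq\tfrac2\pi\hat Y .
\end{equation}
Here $\arcsin$ acts entrywise, and the inequality follows from the Schur product theorem. Since the average of $\sigma_i^*\sigma_j^*\hat Y_{ij}$ tends to $1$, we obtain $\ex\,q(\hat\sigma,\sigma^*)^2\to1$. This proves the second claim.

For the first claim, note that $\kappa\asymp\tilde\kappa$. By passing to subsequences, we may assume that $\tilde\kappa^2N/(2(2-\rho)^2)\to\theta^2$ with $1<\theta<\infty$. Put $\varsigma=v\sqrt{2N}\asymp N^{-1/2}$, so that $\delta N/\varsigma\to\theta$ by Lemma~\ref{lem:K}(c). Let $\mathsf Z$ be the GOE matrix of Lemma~\ref{lem:MS}. By Lemma~\ref{lem:K}(b), the processes $\langle K^W,\bar Y\rangle/\varsigma$ and $\langle\mathsf Z,\bar Y\rangle$ on $\cY$ have the same covariance up to $o(N)$. Apply Lemma~\ref{lem:comp}(b) on the net of Lemma~\ref{lem:net}, bound the net error by \eqref{eq:cut}, and let $\epsilon\to0$. For every fixed $t$, this gives
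\begin{equation}\label{eq:sdp}
\SDP\Big(\frac tN\sigma^*\sigma^{*\top}+\frac{\bar E}\varsigma\Big)=\ex\SDP\Big(\frac tN\sigma^*\sigma^{*\top}+\bar{\mathsf Z}\Big)+o_\pr(N).
\end{equation}

For $t=0$, the expectation is at most $N\ex\|\mathsf Z\|=(2+o(1))N$. For $t=\theta$, we claim that it is at least $(2+c)N$. By symmetry we may take $\sigma^*$ uniform on $\cB$. Let $Y_0\in\cY$ be a maximizer for $\frac\theta N\one\one^\top+D\mathsf ZD$. The matrix $D\mathsf ZD$ is GOE and independent of $\sigma^*$, so $Y=DY_0D$ satisfies $\ex\,\one^\top Y\one\le2N$. Since $\|Y-\bar Y\|_*\le3\sqrt{\one^\top Y\one}$, replacing $\mathsf Z$ by $\bar{\mathsf Z}$ changes the mean objective at $Y$ by $O(\sqrt N)$. The claim follows from Lemma~\ref{lem:MS}.

Subtracting the two cases of \eqref{eq:sdp} and using \eqref{eq:K}, we find $\theta\,\sigma^{*\top}\hat Y\sigma^*/N^2\ge c-o_\pr(1)$. By \eqref{eq:round}, $\liminf\ex\,q(\hat\sigma,\sigma^*)^2>0$, which gives weak recovery.
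\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We begin with estimates used in both parts. Let $0\preceq B\preceq\Id$ be fixed, and let $u$ be a data point or a uniform unit vector in $S_\pm$. By Lemma~\ref{lem:std}(c), with probability at least $1-N^{-10}$,
\begin{equation}\label{eq:quad}
|d\,u^\top Bu-\tr(P_\pm B)|\le C\big(\sqrt{\tr(P_\pm B)\log N}+\log N\big).
\end{equation}
Let $Q=\Id-P_+$, so that $\tr(P_-Q)=\kappa d\gg\log N$. Consider the points of $\cC_-$, their Gram--Schmidt vectors, and their dual basis $(x_j^\vee)$ within their span. By rotation invariance, each of these vectors has a uniform direction in $S_-$. So with probability tending to one, each of them satisfies $\|Qu\|^2=(1+o(1))\kappa\|u\|^2$. Sum this over the Gram--Schmidt vectors of $\cC_-$, and then apply \eqref{eq:quad} to those of $\cC_+$ with $B=\Pi_{\cC_-}$. We obtain
\begin{equation}\label{eq:spans}
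\tr(Q\Pi_{\cC_-})=(1+o(1))\kappa m,\qquad\|\Pi_{\cC_+}-\Pi_{\cC_-}\|_F^2=2m(1-\rho+\rho\kappa+o(1)).
\end{equation}
The same statements hold with the two signs exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
On $\mathcal E$, replacing $x_i$ by $0$ changes $G$ by $O(1)$ in nuclear norm. By regularity, it changes the objective of Step~3 by $O(1)$, uniformly on $\cY$. So \eqref{eq:GV} applies to all $N$ leave-one-out solutions at once. Since these solutions have trace $N$, their top eigenvectors are within $o(1)$ of $\pm\sigma^*/\sqrt N$. Hence, with probability tending to one and up to a global sign, every $I^i_\pm$ differs from $\cC_\pm$ in $o(N)$ points.

For the analysis we may therefore name the two sets by their agreement with $\cC_\pm$. Then $B_i=\Pi_{I^i_+}-\Pi_{I^i_-}$ is independent of $x_i$. Take $i\in\cC_+$, the other case being symmetric. This point is labeled correctly if $x_i^\top B_ix_i>0$.

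On $\mathcal E$, we have
\[
\Pi_{I^i_+}\preceq\epsilon_0^{-1}\sum_{j\in I^i_+}x_jx_j^\top,\qquad
\Pi_{\cC_-}-\Pi_{\cC_-\cap I^i_-}\preceq18\sum_{j\in\cC_-\setminus I^i_-}x_j^\vee x_j^{\vee\top}.
\]
The second bound holds because its left side projects onto the span of these dual vectors, and the dual basis has Gram matrix $G_{\cC_-}^{-1}$. Each sum contains only $o(N)$ vectors outside $S_+$, and each of them has $\|Qu\|^2\le C\kappa$. Since $\tr B_i=0$, \eqref{eq:spans} gives
\[
\tr(P_+B_i)=\tr(Q\Pi_{I^i_-})-\tr(Q\Pi_{I^i_+})\ge(1-o(1))\kappa m .
\]
Also $\|B_i\|_F^2\le2m(1-\rho+\rho\kappa+o(1))$, because $\Pi_{I^i_\pm}-\Pi_{\cC_\pm}$ has rank $o(N)$.

With probability tending to one, these two inequalities hold for all $i$, with a deterministic $o(1)$. For each $i$ they define an event independent of $x_i$. On this event, for $t=(1+\epsilon)\log N$ with $\epsilon$ small, the hypothesis on $\kappa$ implies
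\[
2\|B_i\|_F\sqrt t+2t<\tr(P_+B_i).
\]
By Lemma~\ref{lem:std}(c), the conditional probability of mislabeling $i$ is at most $2N^{-1-\epsilon}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
By Lemma~\ref{lem:post}, a minimizer of $V$ maximizes the probability of exact recovery. It suffices to find, with probability tending to one, a swap of two points that lowers $V(\sigma^*)$. Condition on subspaces with $\kappa d/r\to1$ and work in $\mathbb R^{d+r}$, where $Q$ has rank $r=o(N)$.

Fix sets $T_\pm\subset\cC_\pm$ of size $t=\lfloor N/\log N\rfloor$, and put $B=\Pi_{\cC_+\setminus T_+}-\Pi_{\cC_-\setminus T_-}$. As in \eqref{eq:spans}, with probability tending to one,
\[
\tr(P_+B)=(1+o(1))\kappa m,\qquad\|P_+BP_+\|_F^2=(2+o(1))(1-\rho)m .
\]
Given $B$, the variables $L_i=d\,x_i^\top Bx_i$, $i\in T_+$, are independent Gaussian quadratic forms. For fixed $y\in\mathbb R$,
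\[
\frac{\log\ex[e^{y\kappa L_i}\mid B]}{\kappa^2m}=-\frac{\log\det(\Id-2y\kappa P_+BP_+)}{2\kappa^2m}\to y+2(1-\rho)y^2 .
\]
The G\"artner--Ellis theorem gives, for small $\epsilon>0$,
\[
\pr(L_i<-\epsilon\kappa m\mid B)=\exp\Big(-\frac{((1+\epsilon)^2+o(1))\,\kappa^2N}{16(1-\rho)}\Big)\ge N^{-1+c}.
\]
So with probability tending to one, some $i\in T_+$ has $L_i<-\epsilon\kappa m$.

For $i\in T_+$ and $j\in T_-$, the matrix $B_{ij}=\Pi_{\cC_+\setminus\{i\}}-\Pi_{\cC_-\setminus\{j\}}-B$ is independent of $x_i$ and is a difference of two projections of rank $t-1$. Placing $T_-$ last in the Gram--Schmidt order gives
\[
0\le\tr(P_+B_{ij})\le\tr\big(Q(\Pi_{\cC_-}-\Pi_{\cC_-\setminus T_-})\big)\le2\kappa t .
\]
By \eqref{eq:quad}, $d\,x_i^\top B_{ij}x_i=O(\kappa t+\sqrt N)=o(\kappa m)$ for all such pairs simultaneously.

Hence there is $i\in T_+$ such that, for every $j\in T_-$, the point $x_i$ is nearer to the span of $\cC_-\setminus\{j\}$ than to the span of $\cC_+\setminus\{i\}$. Likewise, some $j\in T_-$ has the symmetric property. Write $\mathrm{dist}(x,I)=\|x-\Pi_Ix\|$. Swapping these two points multiplies $e^{V}$ by
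\[
\frac{\mathrm{dist}^2(x_i,\cC_-\setminus\{j\})}{\mathrm{dist}^2(x_i,\cC_+\setminus\{i\})}\cdot
\frac{\mathrm{dist}^2(x_j,\cC_+\setminus\{i\})}{\mathrm{dist}^2(x_j,\cC_-\setminus\{j\})}<1 .\qedhere
\]
\end{proof}

\section{Conclusion}

For two equally sampled subspaces without noise, we have found the minimax thresholds of weak and exact recovery at every sampling rate below one. Random subspaces are the hardest instance, and their posterior behaves as a planted mixed $p$-spin model. Ridge self-representation reaches the weak recovery threshold for $\rho\le0.95$. With a nearest-span refinement, it reaches the exact recovery threshold for all $\rho<1$.

For $\rho\ge0.98$ there is a window $s_c(\rho)<\kappa^2N<2(2-\rho)^2$ in which clustering is possible but we know no efficient method that works for all pairs. We have not proved that this window is computationally hard. Noisy data and more than two subspaces also remain open at this level of precision.

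\appendix
\section{Auxiliary Lemmas}

The first lemma collects standard facts. For concentration, the Poincar\'e inequality and (c), see \citet{BLM13}; for the covariance identity, \citet{NPV14}; and for (b), \citet[Appendix A]{HMT11}.

\begin{lemma}\label{lem:std}
Let $A\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1/d)$ entries, with $m/d\to\rho<1$.
\begin{enumerate}
\item[(a)] If $u$ is $L$-Lipschitz, then $u(A)-\ex u(A)$ is subgaussian with parameter $L/\sqrt d$. For locally Lipschitz $u,u'$ with square-integrable gradients, $\Var u(A)\le d^{-1}\ex\|\nabla u\|_F^2$ and
\[
\Cov(u(A),u'(A))=\frac1d\int_0^1\ex\big\langle\nabla u(tA+\sqrt{1-t^2}A'),\nabla u'(A)\big\rangle\,dt ,
\]
where $A'$ is an independent copy of $A$.
\item[(b)] $\|A\|$ has bounded moments of every fixed order, and $\pr(\|A\|\ge3)\le e^{-cN}$. If $B$ is a fixed $d\times m$ or $(d-1)\times m$ submatrix of $A$, then $\pr(\lambda_{\min}(B^\top B)\le\epsilon)\le(C\epsilon)^{(d-m)/2}$ for all $\epsilon>0$.
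\item[(c)] For symmetric $B$, $y\sim\mathcal N(0,\Id)$ and $t>0$,
\[
\pr\big(|y^\top By-\tr B|>2\|B\|_F\sqrt t+2\|B\|t\big)\le2e^{-t}.
\]
\end{enumerate}
\end{lemma}

The next lemma is Theorem~5(b) of \citet{MS16}. The statement in expectation follows from theirs by Gaussian concentration.

\begin{lemma}\label{lem:MS}
Let $\mathsf Z$ be symmetric with independent entries, $\mathcal N(0,1/N)$ above the diagonal and $\mathcal N(0,2/N)$ on it. For $\theta>1$ there is $c>0$ such that $\SDP(\frac\theta N\one\one^\top+\mathsf Z)\ge(2+c)N$ with probability tending to one, and in expectation for large $N$.
\end{lemma}

Grothendieck's inequality states that $|\sum_{ij}B_{ij}\langle u_i,u'_j\rangle|\le2\|B\|_{\infty\to1}$ for vectors in the unit ball of a Hilbert space. It gives the following variant of the rank reduction of \citet{MS16}.

\begin{lemma}\label{lem:net}
For $\epsilon\in(0,1)$ there is a set $\cY_\epsilon\subset\cY$ of size at most $e^{C_\epsilon N}$ such that, for every symmetric $B$,
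\[
\SDP(B)\le\max_{Y\in\cY_\epsilon}\langle B,Y\rangle+8\epsilon\|B\|_{\infty\to1}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil2/\epsilon^2\rceil$ and fix an $\epsilon$-net of the unit sphere of $\mathbb R^k$. Let $\cY_\epsilon$ consist of the Gram matrices of $N$ net points. Given $Y\in\cY$, take jointly Gaussian centered vectors $u_i\in\mathbb R^k$ with $\ex u_iu_j^\top=Y_{ij}\Id/k$, and let $\tilde u_i$ be a net point nearest to $u_i$. Since $\ex(\|u_i\|-1)^2\le2/k$, we have $\ex\|u_i-\tilde u_i\|^2\le4\epsilon^2$. Now write
\[
Y_{ij}-\ex\langle\tilde u_i,\tilde u_j\rangle=\ex\langle u_i-\tilde u_i,u_j\rangle+\ex\langle\tilde u_i,u_j-\tilde u_j\rangle,
\]
and apply Grothendieck's inequality in $L^2$ to each term.
\end{proof}

\end{document}
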